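\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator\cord{CORD}
\DeclareMathOperator\var{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Recovery in the Correlation Blockmodel]{Cluster Recovery in the Correlation Blockmodel via the Binomial Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the guarantee of Tang, Xu and Zhou for recovering the clusters of a correlation blockmodel from heavy-tailed returns.
One binomial expansion and one geometric series replace their Hanson--Wright inequality, with no loss in the class of distributions, the rate or the probability.
The guarantee as printed omits a margin between the threshold and the cluster separation.
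We show by example that it is false without this margin, and we prove it with the margin restored.
\end{abstract}

\maketitle

%----------------------------------------------------------------
\section{Introduction}

Diversification in the sense of \cite{Mar52} is governed by correlations, so an investor who wants to hold few stocks may group the market by correlation and keep one stock per group.
Clustering of this kind goes back at least to \cite{Man99}.
\cite{TXZ21} put two assets in the same group when no third asset can tell them apart by correlation, and they estimate the groups by a thresholding procedure called PARTITION.
Their main theoretical result, Theorem 3, concerns $d$ assets with $\alpha$-sub-exponential returns observed over $n$ periods.
It asserts exact recovery of well-separated clusters, with probability $1-4/d$, at a threshold of order
\[
\sqrt{\frac{\log d}{n}}+\frac{(\log d)^{2/\alpha}}{n}.
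\]
How much probability theory does this result need?

The model and the procedure originate in \cite{BGL16} and \cite{BGL20}, where the data are Gaussian or sub-Gaussian.
For $\alpha<2$, a product of two returns need not have a moment generating function, and the whole difficulty is to bound the sampling error without one.
We know of three routes to the required bound.
\cite{TXZ21} write the error as a difference of quadratic forms and invoke the Hanson--Wright inequality of \cite{GSS21} and \cite{S20}.
A second route applies Theorem 3.1 of \cite{KC22} to each entry of the correlation matrix.
That theorem rests on symmetrization, comparison with Weibull variables and the moment estimates of \cite{L97}; see also \cite{HMO97} and \cite{BK23}.
The third and most elementary route is truncation \citep{N79,BMP23}.
There one bounds the moment generating function of a truncated summand, tunes the truncation level and the exponential parameter, and then absorbs the probability that one of the $n$ summands was cut.

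This paper makes two contributions.
First, we give a proof that needs none of these steps and quotes no concentration inequality.
In place of the exponential we use the polynomial
\[
\varphi(s)=1+s^p, \qquad p \text{ even}.
\]
It dominates $|s|^j$ for all $0\le j\le p$.
By the binomial theorem, adding an independent centered summand therefore multiplies $\E\varphi$ by at most an explicit factor, and a geometric series bounds that factor.
The argument treats both tails and all $\alpha\in(0,2]$ at once, and its constants are explicit.

Second, we correct the statement.
Theorem 3 of \cite{TXZ21} allows the threshold to be arbitrarily close to the cluster separation, and in that form it is false, even for Gaussian returns.
The threshold must stay below the separation by the size of the sampling error.
Their own Lemma 1 requires this margin, and Theorem 4.1 of \cite{BGL20} includes one as well.
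Restoring it is the only hypothesis we add.

Several ingredients are borrowed.
Our Lemma \ref{lem:det} condenses the deterministic argument of \cite{BGL20} and \cite{TXZ21}.
The inequality in Lemma \ref{lem:sum} is known up to constants from the second route above; what we offer is its proof.
The closest earlier argument is that of \cite{L97}, who bounds the $p$-th moment of a sum of symmetric or nonnegative variables at the scale where a product, with one factor per summand, equals $e^p$.
The function $\varphi$ gives such a product directly for centered variables.
Adding one summand at a time is customary for Rosenthal-type inequalities (e.g., \citealp{P12}).
Our moment hypothesis is the generalized Bernstein condition \citep{SS91}, and the geometric series is summed as in the classical proof of Bernstein's inequality.

Section \ref{sc2} sets up the model and states the results, and Section \ref{sc3} concludes.
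Appendix A gives the proofs.

%----------------------------------------------------------------
\section{Correlation blockmodel and recovery guarantee}
\label{sc2}

We use the following notation.
\begin{itemize}[label={--}, itemsep=3pt]
\item $[d]=\{1,\dots,d\}$, and $e_1,\dots,e_d$ is the standard basis of $\mathbb{R}^d$.
\item Matrices are in bold, and $|w|$ is the Euclidean length of a vector $w$.
\item $\Phi$ is the standard normal distribution function.
\end{itemize}

\subsection{Model setup}
Let $X^*=(X^*_1,\dots,X^*_d)^\top$, $d\ge3$, be the returns standardized to mean zero and variance one, and let $\pmb\rho=\E(X^*X^{*\top})$.
In the correlation blockmodel, $X^*_i=F_{z(i)}+U_i$, where $F_{z(i)}$ is the factor of the group containing $i$, and the noises $U_i$ are uncorrelated with each other and with the factors.
Set
\[
\cord(i,j)=\max_{l\ne i,j}|\rho_{il}-\rho_{jl}|,
\]
and write $i\sim j$ when $\cord(i,j)=0$.
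This is an equivalence relation.\footnote{If $i\sim j\sim k$ with $i,j,k$ distinct, then $\rho_{il}=\rho_{jl}=\rho_{kl}$ for $l\ne i,j,k$, and $\rho_{ij}=\rho_{ik}=\rho_{kj}$. Hence $i\sim k$.}
Its classes, called \emph{blocks}, form the partition $G^\star$ to be recovered.
The cluster separation is
\[
\Delta=\min_{i\nsim j}\cord(i,j),
\]
with $\Delta=\infty$ if there is only one block.

\subsection{The PARTITION procedure}
The data are $n\ge2$ independent copies $X^{*1},\dots,X^{*n}$ of $X^*$.
As in \cite{TXZ21}, put
\[
\widehat\rho_{ij}=\frac1{n-1}\sum_{r=1}^n X^{*r}_iX^{*r}_j,
\qquad
\widehat{\cord}(i,j)=\max_{l\ne i,j}|\widehat\rho_{il}-\widehat\rho_{jl}|.
\]
Write $D=\widehat{\cord}$.
Given a threshold $\varepsilon>0$, PARTITION starts from $S=[d]$ and removes one cluster from $S$ in each pass until $S$ is empty.
If $S$ has one element, the cluster is $S$.
Otherwise, let $(i,j)$ minimize $D$ over pairs of distinct elements of $S$, with ties broken arbitrarily.
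The cluster is then
\[
\begin{cases}
\{i\} & \text{if } D(i,j)>\varepsilon,\\
\{k\in S:\min(D(i,k),D(j,k))\le\varepsilon\} & \text{if } D(i,j)\le\varepsilon.
\end{cases}
\]
Let $\widehat G_\varepsilon$ be the resulting partition.
The distributional hypothesis is that of \cite{TXZ21}.

\begin{assumption}
\label{as:tail}
The matrix $\pmb\rho$ is invertible, and there are $\alpha\in(0,2]$ and $L>0$ such that
\[
\E\exp\Big(\big(|w^\top\pmb\rho^{-1/2}X^*|/L\big)^\alpha\Big)\le2
\quad\text{whenever } |w|=1.
\]
In Orlicz notation, $\|\pmb\rho^{-1/2}X^*\|_{\psi_\alpha}\le L$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumption \ref{as:tail} hold, let $c_1=c_2=128\,(10/\alpha)^{2/\alpha}$, and set
\[
\eta=2L^2\left(c_1\sqrt{\frac{\log d}{n}}+c_2\frac{(\log d)^{2/\alpha}}{n}\right).
\]
With probability at least $1-1/(2d)$, and in particular at least $1-4/d$, we have $\widehat G_\varepsilon=G^\star$ for every $\varepsilon$ such that
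\begin{equation}
\label{eq:window}
\eta\le\varepsilon<\Delta-\eta.
\end{equation}
\end{theorem}

The proof is in Appendix A.1.
The constants depend only on $\alpha$, as do those obtained by \cite{TXZ21}.

\subsection{The margin for the threshold $\varepsilon$}
Theorem 3 of \cite{TXZ21} is printed with the range $\eta\le\varepsilon<\Delta$ in place of \eqref{eq:window}.
The next result, proved in Appendix A.2, shows that no choice of $c_1,c_2$ makes that version true.

\begin{theorem}
\label{thm:margin}
For each $d\ge5$ there is a Gaussian correlation blockmodel, with $\pmb\rho$ invertible and $\Delta=1/4$, such that for every $s>0$ the thresholds $\varepsilon_n=\Delta-s/\sqrt n$ satisfy
\[
\limsup_{n\to\infty}\Prob\big(\widehat G_{\varepsilon_n}=G^\star\big)\le\Phi\big(4s/\sqrt{33}\big).
\]
\end{theorem}

This model satisfies Assumption \ref{as:tail} for every $\alpha\in(0,2]$, with $L$ depending only on $\alpha$.
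Whatever $c_1$ and $c_2$ are, we have $\eta\le\varepsilon_n<\Delta$ for large $n$.
Yet for $d=500$ and $s=1$ the recovery probability is eventually below $0.76$, while $1-4/d=0.992$.

The example also shows how large the margin must be.
For $s=\sqrt{\log d}$, the failure probability is asymptotically at least $1-\Phi(4s/\sqrt{33})=d^{-8/33+o(1)}$, which exceeds $4/d$ for large $d$.
So a margin of order $\sqrt{\log d\,/n}$, the leading term of $\eta$ as $n\to\infty$, is necessary.

One may instead keep the printed hypotheses and lower the threshold by an arbitrarily small fixed proportion $\theta\in(0,1/2]$.
With constants $c_1/\theta$ and $c_2/\theta$, those hypotheses read $\eta/\theta\le\varepsilon<\Delta$.
They imply $\eta\le(1-\theta)\varepsilon<\Delta-\eta$, so Theorem \ref{thm:main} gives recovery at the threshold $(1-\theta)\varepsilon$.

%----------------------------------------------------------------
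\section{Conclusion}
\label{sc3}

The recovery guarantee for heavy-tailed returns follows from the binomial theorem, Markov's inequality and a union bound.
The proof uses Assumption \ref{as:tail} only through the bound \eqref{eq:marginal} on each single return, so neither invertibility of $\pmb\rho$ nor a joint tail condition is needed.
Since one event serves for all thresholds in \eqref{eq:window}, the conclusion also covers a threshold tuned on the data, provided it falls in that range.

%----------------------------------------------------------------
\section*{Appendix A. Proofs of theoretical results}

\subsection*{A.1. Proof of Theorem \ref{thm:main}}
The first lemma reduces recovery to a bound on
\[
\delta=\max_{i\ne j}|\widehat\rho_{ij}-\rho_{ij}|.
\]

\begin{lemma}
\label{lem:det}
If $2\delta\le\varepsilon<\Delta-2\delta$, then $\widehat G_\varepsilon=G^\star$.
\end{lemma}

\begin{proof}
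Since $|D(i,j)-\cord(i,j)|\le2\delta$, we have $D(i,j)\le\varepsilon$ exactly when $i\sim j$.
In each of its cases, a pass therefore removes a set of the form $\{k\in S:k\sim i\}$ with $i\in S$.
As $S$ starts as a union of blocks, every pass removes exactly one block.
\end{proof}

The second lemma supplies that bound.

\begin{lemma}
\label{lem:err}
Under Assumption \ref{as:tail}, $\Prob(2\delta>\eta)\le1/(2d)$.
\end{lemma}

We deduce it from the following inequality for sums.

\begin{lemma}
\label{lem:sum}
Let $\gamma\ge1$ and $B>0$.
Let $Z_1,\dots,Z_n$ be independent and centered, with $\E|Z_r|^k\le B^k(k!)^\gamma$ for all integers $k\ge2$.
For an even integer $p\ge2$, put $x=B\big(\sqrt{2^\gamma np}+2p^\gamma\big)$.
Then
\[
\Prob\big(|Z_1+\dots+Z_n|>e^2x\big)\le e^{-p}.
\]
\end{lemma}

\begin{proof}
Let $Y_r=Z_r/x$.
For $2\le k\le p$, the bounds $\binom pk\le p^k/k!$ and $k!\le2p^{k-2}$ give
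\[
\binom pk\E|Y_r|^k
\le\Big(\frac{Bp}{x}\Big)^k(k!)^{\gamma-1}
\le2^{\gamma-1}\Big(\frac{Bp}{x}\Big)^2\Big(\frac{Bp^\gamma}{x}\Big)^{k-2}
\le\frac pn\,2^{1-k},
\]
where the last step uses $x^2\ge2^\gamma B^2np$ and $x\ge2Bp^\gamma$.
The right-hand sides sum to at most $p/n$.

Let $\varphi(s)=1+s^p$.
Since $\E Y_r=0$ and $|s|^{p-k}\le\varphi(s)$, the binomial theorem gives, for every real $s$,
\[
\E\varphi(s+Y_r)=\varphi(s)+\sum_{k=2}^p\binom pk s^{p-k}\,\E Y_r^k\le\Big(1+\frac pn\Big)\varphi(s).
\]
By independence we may apply this $n$ times, starting from $\varphi(0)=1$, to get
\[
\E\varphi(Y_1+\dots+Y_n)\le(1+p/n)^n\le e^p.
\]
As $\varphi(s)>e^{2p}$ for $|s|>e^2$, Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:err}]
Put $\gamma=2/\alpha$ and $B=4\gamma^\gamma L^2$.
The vector $w=\pmb\rho^{1/2}e_i$ has $|w|^2=\rho_{ii}=1$, so
\begin{equation}
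\label{eq:marginal}
\E\exp\big(|X^*_i/L|^\alpha\big)\le2.
\end{equation}
Raise the inequality $y^k\le k!\,e^y$ to the power $\gamma$ and take $y=|X^*_i/L|^\alpha/\gamma$.
By \eqref{eq:marginal}, this yields $\E|X^*_i|^{2k}\le2(B/4)^k(k!)^\gamma$.
The Cauchy--Schwarz inequality then gives
\[
\E|X^*_iX^*_j|^k\le(B/2)^k(k!)^\gamma,\qquad k\ge1.
\]
In particular, $|\rho_{ij}|\le B/2$.
Centering at most doubles an $L^k$ norm, so Lemma \ref{lem:sum} applies to $Z_r=X^{*r}_iX^{*r}_j-\rho_{ij}$.

Since $d\ge3$, there is an even integer $p\in[3\log d,\,5\log d]$.
Let $x$ be as in Lemma \ref{lem:sum}.
Outside an event of probability at most $\binom d2e^{-p}\le1/(2d)$, all pairs $i\ne j$ satisfy
\[
|\widehat\rho_{ij}-\rho_{ij}|
=\frac{|Z_1+\dots+Z_n+\rho_{ij}|}{n-1}
\le\frac{e^2x+B/2}{n-1}
\le\frac{16x}{n},
\]
because $B\le x$, $e^2+\frac12<8$ and $n\ge2$.
Finally, $p\le5\log d$ and $5\cdot2^\gamma\le5^{2\gamma}$ give
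\[
\frac{16x}{n}\le128\,(5\gamma)^\gamma L^2\left(\sqrt{\frac{\log d}{n}}+\frac{(\log d)^\gamma}{n}\right)=\frac\eta2.\qedhere
\]
\end{proof}

On the event $2\delta\le\eta$, every $\varepsilon$ in \eqref{eq:window} meets the hypothesis of Lemma \ref{lem:det}.
Together with Lemma \ref{lem:err}, this proves Theorem \ref{thm:main}.
\qed

\subsection*{A.2. Proof of Theorem \ref{thm:margin}}
Let $(X^*_1,X^*_2,X^*_3)$ be centered Gaussian with unit variances and
\[
\rho_{12}=0,\qquad\rho_{13}=\tfrac12,\qquad\rho_{23}=\tfrac14.
\]
This $3\times3$ matrix is positive definite, with eigenvalues $1$ and $1\pm\sqrt5/4$.
Each of these three assets serves as its own factor.
For $i\ge4$ let $X^*_i=F_4+U_i$, where $F_4,U_4,\dots,U_d$ are independent $N(0,\frac12)$ variables, independent of the first three assets.
Then $\pmb\rho$ is invertible, and
\[
\cord(1,2)=\cord(1,3)=\tfrac14,\qquad\cord(2,3)=\tfrac12.
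\]
Moreover, $\cord(i,j)=\frac12$ for $i\le3<j$, and $\cord(i,j)=0$ for $i,j\ge4$.
Hence $G^\star=\{\{1\},\{2\},\{3\},\{4,\dots,d\}\}$ and $\Delta=\frac14$.

Suppose that $\widehat G_{\varepsilon}=G^\star$, and consider the first pass that removes $1$ or $2$.
Both are in $S$ at that time, and the cluster removed is a singleton.
So the minimum of $D$ over distinct pairs in $S$ exceeds $\varepsilon$.
Recovery therefore forces $D(1,2)>\varepsilon$.

The difference $\rho_{1l}-\rho_{2l}$ equals $\frac14$ for $l=3$ and vanishes for $l>3$.
By the law of large numbers, $D(1,2)=\widehat\rho_{13}-\widehat\rho_{23}$ with probability tending to one.
By the central limit theorem, $\sqrt n\,(D(1,2)-\frac14)$ thus converges in law to a centered normal variable with variance
\[
\var\big((X^*_1-X^*_2)X^*_3\big)=2\cdot1+\big(\tfrac14\big)^2=\tfrac{33}{16}.
\]
Consequently $\Prob(D(1,2)>\varepsilon_n)\to\Phi(4s/\sqrt{33})$.
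\qed

%----------------------------------------------------------------
\end{document}
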